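# On Global Transverse Coordinates for Families of Periodic Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transverse coordinates for a periodic motion in $\mathbb R^n$ are normally defined only in a tube around its orbit. This paper asks how many are needed if they are to be defined on the whole state space, vanish only on the orbit, and depend continuously on the (smooth, parameterized) motion. It is shown that $n$ coordinates always suffice, and that $n-1$ suffice for all motions exactly when $n\le4$. Attention then turns to families of motions that do have $n-1$ coordinates near their orbits. Such a family has $n-1$ global coordinates if $n\in\{2,3,4,5,9\}$, or if its parameter set is a compact polyhedron of dimension at most $2n-7$. For every $n\ge6$ other than $7$ and the numbers $2^j+1$, this bound is sharp: there is such a family with $2n-6$ parameters for which $n-1$ coordinates cannot avoid zeros off the orbits.

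## 1. INTRODUCTION

Orbital stabilization of a periodic motion of a control-affine system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
usually begins with a choice of *transverse coordinates*: functions of the state that vanish on the orbit and measure the deviation from it. At least $n-1$ are needed. Close to a single orbit this many are enough, by the following classical fact (Urabe, 1967; Hale, 1969).

**Theorem 1 (Moving frames).** *Every smooth closed orbit in $\mathbb R^n$ has a smooth periodic basis of its normal spaces, and hence $n-1$ transverse coordinates in a tubular neighbourhood.*

Sætre and Shiriaev (2019) showed that such a *minimal* set can be replaced by an *excessive* one, for instance the $n$ components of the vector from the nearest point of the orbit to the state. For them the excess is a convenience. We ask whether it can be a necessity, even when minimal coordinates are available near the orbit.

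The question arises when two common requirements are combined. First, the coordinates should be *global*, that is, defined everywhere and zero only on the orbit. This is what makes their squared norm a candidate Lyapunov function in the large, and it is a standing assumption in vector-field path following (Gonçalves et al., 2010; van Gool et al., 2026). Second, they should depend *continuously* on the motion, as when a controller is scheduled over a library of motions.

Our first contribution is a construction of $n$ coordinates that meet both requirements for all smooth motions (Theorem 2 in Sec. 3). The second concerns families that have a minimal set near their orbits. They also have a global one if $n\in\{2,3,4,5,9\}$, or if the parameters range over a compact polyhedron of dimension at most $2n-7$ (Theorem 3 in Sec. 4.1). The main result is that this fails with $2n-6$ parameters whenever $n\ge6$, $n\ne7$ and $n-1$ is not a power of two (Theorem 4 in Sec. 4.2). We then determine, for every $n$, the least number of global coordinates that serves all motions (Corollary 2). An example follows in Sec. 5, and the proofs are in the Appendix.

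Whether a *single* submanifold is a regular zero set has been studied by Bochnak and Kucharz (1996) and, for submersions, by Hector and Peralta-Salas (2012). For curves in $\mathbb R^3$, Maxwell's solid angle gives a canonical angular coordinate on the complement (Binysh and Alexander, 2018), and in the plane one has the signed distance. We therefore claim no novelty for $n\le3$. We know of no earlier treatment of global coordinates for families in higher dimensions. Our main tools are the knots of Haefliger (1962a) and the results of Budney (2008) on spaces of embeddings.

## 2. Preliminaries and key idea

Let $n\ge2$ and $\mathcal S:=\mathbb R/\mathbb Z$. Denote by $\mathcal E_n$ the space of smooth embeddings $\gamma:\mathcal S\to\mathbb R^n$, with the $\mathcal C^\infty$ topology. A *family* is a continuous map $\lambda\mapsto\gamma_\lambda$ from a metrizable space $\Lambda$ into $\mathcal E_n$. Every family consists of periodic motions of some system (1), for example $\dot x=u$. We write
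$$\mathcal O:=\{(\lambda,\gamma_\lambda(s)):\lambda\in\Lambda,\ s\in\mathcal S\}.$$

**Definition 1.** A *set of $N$ transverse coordinates* for a family is a map $y:\mathcal X\to\mathbb R^N$, defined on an open neighbourhood $\mathcal X\subset\Lambda\times\mathbb R^n$ of $\mathcal O$, such that

1. $y$ and its Jacobian $Dy$ with respect to $x$ are continuous in $(\lambda,x)$;
2. $y^{-1}(0)=\mathcal O$, and $\operatorname{rank}Dy=n-1$ on $\mathcal O$.

The set is *minimal* if $N=n-1$, and *global* if $\mathcal X=\Lambda\times\mathbb R^n$. We call it *local* when nothing is required of $\mathcal X$. □

The negative results use only this regularity. The coordinates we construct are smooth in $x$.

Let $\tau_\lambda(s)$ be the unit tangent of $\gamma_\lambda$. The spaces $\tau_\lambda(s)^\perp$ form a vector bundle $\nu$ over $\Lambda\times\mathcal S$, whose restriction to $s=0$ is denoted by $\nu_0$. Let $\mathcal U$ be an open tube around $\mathcal O$, with radius continuous in $\lambda$, in which the nearest point $\gamma_\lambda(p)$ is unique and smooth in $x$. On $\mathcal U$ we have the orthogonal coordinates of Sætre and Shiriaev,
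$$z_\perp:=x-\gamma_\lambda(p(\lambda,x)).\tag{2}$$
Fix a continuous cut-off $\chi(\lambda,x)\in[0,1]$ that is smooth in $x$, equal to one near $\mathcal O$, and supported in the tube of half the radius. The next statement allows us to work with maps that are merely continuous.

**Lemma 1.** *Let $y:\mathcal X\to\mathbb R^N$ be continuous with $y^{-1}(0)=\mathcal O$. Suppose that $y=Gz_\perp$ near $\mathcal O$, where $G(\lambda,x)$ is a continuous matrix function that is injective on $\tau_\lambda(p)^\perp$. Then there is a set of $N$ transverse coordinates on $\mathcal X$ that is smooth in $x$.*

The proof is given in A.1.

The key idea is as follows. A global minimal set gives a map $y/\|y\|$ from the complement of each orbit to the sphere $S^{n-2}$. On a nearby parallel copy of the orbit, this map is essentially a column of an invertible matrix. In a family, however, the parallel copies can link the orbits in a way that no such matrix reproduces. With one more coordinate, $y$ can instead be turned into a fixed direction outside the tube, and the linking becomes irrelevant.

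**Notation:** $\iota$ is the identity class in $\pi_d(S^d)$, and $[\cdot,\cdot]$ is the Whitehead product. A class in $\pi_k(S^d)$ *lifts* if it comes from $\pi_k(SO(d+1))$ by taking the first column. Equivalently, it pulls $TS^d$ back to a trivial bundle. The index $\lambda$ is often omitted.

## 3. A global set of excessive coordinates

The map $(\chi z_\perp,1-\chi)$ is a global set of $n+1$ coordinates. One cannot save a coordinate simply by extending (2). For a circle in the plane, $z_\perp$ has winding number one on a slightly smaller circle, so every extension has a zero inside. We therefore first rotate all the normal spaces onto a single one.

For $0\le a\le b\le1$, let $c(a,b)$ be the unit vector along $\gamma(b)-\gamma(a)$, with the limiting values $c(a,a)=\tau(a)$ and $c(0,1)=-\tau(0)$. For $0\le\sigma\le s\le1$, put $c_1=c(0,\sigma)$, $c_2=c(\sigma,s)$, $c_3=c(0,s)$ and
$$\theta(\sigma,s):=(c_1^{\mathsf T}c_2)c_3+(c_1^{\mathsf T}c_3)c_2-(c_2^{\mathsf T}c_3)c_1 .$$
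This is the tangent at $\gamma(s)$ of the circle through $\gamma(0)$, $\gamma(\sigma)$ and $\gamma(s)$. Define
$$\partial_\sigma R=\big(\partial_\sigma\theta\,\theta^{\mathsf T}-\theta\,\partial_\sigma\theta^{\mathsf T}\big)R,\quad R(0,s)=I_n,\qquad Q(s):=R(s,s)\big(2c_3c_3^{\mathsf T}-I_n\big).\tag{3}$$

**Proposition 1.** *The matrix $Q(s)$ is orthogonal and depends continuously on $(\gamma,s)$. It satisfies $Q(1)=Q(0)$ and $Q(s)\tau(0)=\tau(s)$.*

The proof is given in A.2. The construction is the chord homotopy of Goodwillie and Sinha for long knots (see Budney, 2008, Theorems 2.4 and 2.5), carried over to closed curves by inversion at $\gamma(0)$.

Now consider
$$y:=\chi\,Q(p)^{\mathsf T}z_\perp+(1-\chi)\,\tau(0).\tag{4}$$
The two terms are orthogonal, so $y=0$ exactly when $\chi=1$ and $z_\perp=0$. Lemma 1 thus gives the following.

**Theorem 2.** *Every family has a global set of $n$ transverse coordinates.*

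If $y$ is a local minimal set, then $Dy$ trivializes $\nu$. Conversely, a trivialization of $\nu_0$ applied to $Q(p)^{\mathsf T}z_\perp$ satisfies the hypothesis of Lemma 1 on $\mathcal U$. The local question is therefore decided at one point of each orbit.

**Corollary 1.** *A family has a local minimal set if, and only if, $\nu_0$ is trivial. In that case $\nu$ is trivial as well.*

## 4. Global minimal coordinates

### 4.1. From local to global coordinates

**Theorem 3.** *A family that has a local minimal set also has a global minimal set in each of the following cases:*

*(a) $n\in\{2,3,4,5,9\}$;*

*(b) $\Lambda$ is a compact polyhedron of dimension at most $2n-7$.*

*For $n\le4$, every family has a global minimal set.*

The proof can be found in A.3. The global set need not agree with the given one near the orbits.

### 4.2. A limitation of minimal coordinates

We can now state the main result.

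**Theorem 4.** *Let $n\ge6$ and $n\ne7$, and suppose that $n-1$ is not a power of two. Then there is a smooth family with $\Lambda=S^{2n-6}$ such that*

*(i) every orbit lies in the ball $\|x\|<2$ and coincides with a fixed unit circle outside one arc;*

*(ii) the family has a local minimal set;*

*(iii) it has no minimal set whose domain contains $\Lambda\times\{\|x\|\le2\}$.*

The proof is given in A.4. Thus, if $n-1$ functions on this ball are continuous in $\lambda$ and are transverse coordinates near the orbits, then for some $\lambda$ they have a common zero off the orbit. Every feedback $u=K(x)y$ vanishes at that state, and $\|y\|^2$ has a global minimum there. By Theorem 3(b), fewer parameters cannot produce this effect.

The restrictions on $n$ come from the following statement, applied with $d=n-2$.

**Lemma 2.** *Let $d\ge4$ and $d\ne5$, and suppose that $d+1$ is not a power of two. Then no odd multiple of $[\iota,\iota]\in\pi_{2d-1}(S^d)$ lifts.*

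This is a statement about a Samelson product in $SO(d)$, studied for even $d$ by Mahowald (1965). It may well be known in full, but we include a proof in A.5.

**Corollary 2.** *The least number of global transverse coordinates for the family of all motions, $\Lambda=\mathcal E_n$, is $n-1$ if $n\le4$, and $n$ if $n\ge5$.*

The proof is given in A.6.

**Remark 1.** For $n=8$, multiplying $\tau$ by the seven imaginary octonion units gives a normal frame. Hence one formula provides local minimal coordinates for all motions. By Theorem 4, no continuous formula provides global ones. □

## 5. Illustrative example

Consider the oscillator $\ddot q+q=u$ with $q,u\in\mathbb R^k$, so that $n=2k$. In terms of $w:=q+i\dot q\in\mathbb C^k$ it reads $\dot w=-iw+iu$. Its free motions on the unit sphere form the family $\gamma_a(s)=e^{-2\pi is}a$, with $a\in S^{2k-1}$.

Here $\nu_0\cong TS^{2k-1}$, so no minimal set exists unless $k\in\{1,2,4\}$ (Milnor, 1958). The $n$ global coordinates promised by Theorem 2 can nevertheless be taken polynomial:
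$$y=w-(a^*w)a+\big(|a^*w|^2-1\big)a .$$
The function
$$L:=\tfrac12\|y\|^2=\tfrac12\|w-(a^*w)a\|^2+\tfrac12\big(|a^*w|^2-1\big)^2$$
is proper and invariant under the free motion. The feedback $u=-\nabla_{\dot q}L$, which is polynomial in the state and in the target $a$, therefore gives $\dot L=-\|u\|^2$.

If $u\equiv0$ along a solution, then $\nabla L(e^{-it}w)=e^{-it}\nabla L(w)$ has zero imaginary part for all $t$, so $\nabla L(w)=0$. The critical points of $L$ are the origin and the points of the orbit. By LaSalle's principle, every solution tends to one of these two sets. The orbit is asymptotically stable and attracts all of $\{L<1/2\}$.

## 6. Concluding remarks

One excess coordinate always permits a global description of the orbit that is continuous in the motion. From dimension five on, it cannot be dispensed with if all motions are to be covered. In the dimensions of Theorem 4, it can be needed even though minimal coordinates exist near the orbits.

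We have not decided whether a local minimal set always implies a global one when $n=7$ or $n=2^j+1\ge17$. Theorem 3(b) still applies there. The families of Theorem 4 consist of general smooth curves, and we have not examined whether they can be realized by mechanical systems.

## Appendix A

### A.1. Proof of Lemma 1

Every open subset of $\Lambda\times\mathbb R^n$ is the positivity set of a rapidly convergent sum $\sum_k\phi_k(\lambda)\psi_k(x)$, with $\phi_k\ge0$ continuous and $\psi_k\ge0$ smooth. Hence there are partitions of unity whose $x$-derivatives are all jointly continuous. Continuous maps can be approximated by maps of this kind to within any positive continuous tolerance.

Choose such an approximation $\tilde G$ with $\|(\tilde G-G)v\|\le\frac12\|Gv\|$ for $v\perp\tau(p)$. On $\mathcal X\setminus\mathcal O$, choose $\tilde y$ with $\|\tilde y-y\|\le\frac12\|y\|$. Glue $\tilde Gz_\perp$ and $\tilde y$ by a partition of unity. The result is within $\frac12\|y\|$ of $y$, so it has the same zeros. Its Jacobian on $\mathcal O$ is $\tilde G(I_n-\tau\tau^{\mathsf T})$, which has rank $n-1$. □

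### A.2. Proof of Proposition 1

The function $(\gamma(b)-\gamma(a))/[(b-a)(1-b+a)]$ extends smoothly and without zeros to $0\le b-a\le1$. Thus $c$ and $\theta$ are smooth, and they and their derivatives depend continuously on $\gamma$.

The vectors $c_1,c_2,c_3$ are coplanar. Identifying their plane with $\mathbb C$ gives $\theta=\bar c_1c_2c_3$, so $\|\theta\|=1$. The coefficient matrix in (3) is skew-symmetric and maps $\theta$ to $\partial_\sigma\theta$. Hence $R$ is orthogonal and $R(\sigma,s)\theta(0,s)=\theta(\sigma,s)$.

At $\sigma=0$ we have $c_1=\tau(0)$ and $c_2=c_3$, so $\theta(0,s)=(2c_3c_3^{\mathsf T}-I_n)\tau(0)$. At $\sigma=s$ we have $c_1=c_3$ and $c_2=\tau(s)$, so $\theta(s,s)=\tau(s)$. Therefore $Q(s)\tau(0)=\tau(s)$.

At $s=1$ we have $c_2=-c_1$ and $c_3=-\tau(0)$. So $\theta(\cdot,1)\equiv\tau(0)$ and $R(1,1)=I_n$, which gives $Q(1)=2\tau(0)\tau(0)^{\mathsf T}-I_n=Q(0)$. □

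### A.3. Proof of Theorem 3

Let $\mathcal K_{n,j}$ be the space of *long knots*, that is, smooth embeddings $\mathbb R^j\to\mathbb R^n$ that are standard outside the unit cube. We use the following results of Budney (2008, Proposition 2.2 and Sec. 3), for $n-j\ge3$.

- **(B1)** $\mathcal K_{n,1}$ is $(2n-7)$-connected.
- **(B2)** The map $\Omega\mathcal K_{n-1,j-1}\to\mathcal K_{n,j}$ that sends a loop $k_t$ to its graph $(t,v)\mapsto(t,k_t(v))$ is onto on $\pi_i$ for $i\le2(n-j)-5$.
- **(B3)** Let $\mathcal Z$ be the space of pairs $(A,k)\in SO(n+1)\times\mathcal K_{n,1}$ for which the compactified curve $A^{-1}\bar k\subset S^n$ misses $\infty$. Then $(A,k)\mapsto A^{-1}\bar k$ induces a homotopy equivalence $\mathcal Z/SO(n-1)\to\mathcal E_n$.

**Lemma 3.** *For $n\ge4$, every family over a compact polyhedron of dimension at most $2n-7$ is homotopic to a family of round circles. Moreover, $\mathcal E_4$ is simply connected.*

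*Proof.* By isotopy extension, $\mathcal Z$ fibres over $\mathcal K_{n,1}$. Its fibre $\mathcal Z_0$ over the straight line is mapped to round circles. By (B1), the pair $(\mathcal Z,\mathcal Z_0)$ is $(2n-7)$-connected. So is its quotient by the free action of $SO(n-1)$, and (B3) gives the first claim. The second follows because the space of parameterized round circles in $\mathbb R^4$ is homotopy equivalent to the simply connected Stiefel manifold $V_2(\mathbb R^4)$. □

Put $\mathcal C:=(\Lambda\times\mathbb R^n)\setminus\mathcal O$. Let $V_0$ be the oriented bundle of rank $n-2$ over $\mathcal U\cap\mathcal C$ formed by the vectors orthogonal to both $\tau(p)$ and $z_\perp$. The next lemma is a topological form of Serre's construction of complete intersections.

**Lemma 4.** *Suppose that $V_0$ is isomorphic to the restriction of a vector bundle $V$ over $\mathcal C$, and that $V$ or $\nu_0$ is trivial. Then a global minimal set exists.*

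*Proof.* Over $\mathcal U\cap\mathcal C$ we have $\tau(p)^\perp=\mathbb Rz_\perp\oplus V_0$. Glue the bundle $\tau(p)^\perp$ over $\mathcal U$ to $\mathbb R\oplus V$ over $\mathcal C$, identifying $z_\perp$ with $(1,0)$. This gives a bundle $W$ of rank $n-1$ over $\Lambda\times\mathbb R^n$. It has a section that equals $z_\perp$ on $\mathcal U$ and vanishes only on $\mathcal O$.

As $\mathbb R^n$ is contractible, $W$ is trivial once it is trivial over the graph of one continuous map $\Lambda\to\mathbb R^n$. If $\nu_0$ is trivial, take $\lambda\mapsto\gamma_\lambda(0)$. If $V$ is trivial, take $\lambda\mapsto(1+\max_s\|\gamma_\lambda(s)\|)e_1$. In a trivialization of $W$, the section satisfies the hypothesis of Lemma 1. □

*The cases $n=2,3$.* The bundle $V_0$ is zero, or is spanned by $\tau(p)\times z_\perp$. Lemma 4 applies to every family, with $V$ trivial.

*The cases $n=5,9$.* By Corollary 1, $\nu$ has an orthonormal trivialization. In it, $V_0$ is the pullback of $TS^{n-2}$ by $z_\perp/\|z_\perp\|$. The spheres $S^3$ and $S^7$ are parallelizable, so again $V$ can be taken trivial.

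*The case $n=4$.* It suffices to treat $\Lambda=\mathcal E_4$. Quaternion multiplication trivializes $\nu_0$. The spaces involved are open subsets of a Fréchet space, so oriented plane bundles over them are classified by the Euler class in $H^2(\cdot\,;\mathbb Z)$. It remains to extend $e(V_0)$ to $\mathcal C$.

The restriction $H^3(\Lambda\times\mathbb R^4)\to H^3(\mathcal U)$ is injective, since $\mathcal U$ contains the graph of $\gamma\mapsto\gamma(0)$. By the Mayer–Vietoris sequence, $e(V_0)$ is therefore a sum of restrictions of classes from $H^2(\mathcal U)$ and $H^2(\mathcal C)$. Now $\mathcal U\simeq\Lambda\times\mathcal S$, and $H^1(\Lambda)=0$ by Lemma 3. So every class in $H^2(\mathcal U)$ comes from $\Lambda\times\mathbb R^4$, and $e(V_0)$ extends.

*Case (b).* Let $\gamma$ range over a compact subset of $\mathcal E_n$, and let $\tilde\gamma$ be sufficiently $\mathcal C^1$-close to $\gamma$. Then
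$$x\mapsto x+\chi(x)\,(\tilde\gamma-\gamma)(p(x))$$
is a diffeomorphism of $\mathbb R^n$ that takes $\gamma$ to $\tilde\gamma$ and depends continuously on both. Subdividing a homotopy and composing such maps shows that, for compact $\Lambda$, the existence of local or global minimal sets depends only on the homotopy class of the family.

By Lemma 3, we may thus assume that each orbit is a round circle. Let $o$ be its centre, $\rho$ its radius and $\Pi$ the orthogonal projection onto the direction of its plane. The map
$$x\mapsto(I_n-\Pi)(x-o)+\big(\|\Pi(x-o)\|^2-\rho^2\big)\big(\gamma(0)-o\big)$$
takes values in $\tau(0)^\perp$, vanishes exactly on the circle, and has rank $n-1$ there. Composing it with a trivialization of $\nu_0$ finishes the proof. □

### A.4. Proof of Theorem 4

Put $d:=n-2$. The complement of a smooth $(2d-1)$-sphere in $S^{3d}$ is simply connected and, by Alexander duality, homotopy equivalent to a meridian $\mu\cong S^d$. Given a normal frame, the *longitude* is the class in $\pi_{2d-1}$ of this complement obtained by pushing the sphere off itself along the first frame vector.

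*Step 1: a framed knot with longitude $\kappa[\mu,\mu]$, where $\kappa$ is odd.* We use the knot of Haefliger (1962a). In $(\mathbb R^d)^3$, with coordinates $(a_1,a_2,a_3)$, let
$$\Sigma_1=\{a_1=0,\ \|a_2\|^2/4+\|a_3\|^2=1\},$$
and define $\Sigma_2,\Sigma_3$ cyclically. These are the Borromean rings. Any two lie in disjoint balls, and each $\Sigma_i$ represents $\pm[\mu_j,\mu_k]$ in the complement of the other two (Haefliger, 1962b). Frame $\Sigma_i$ by the constant vectors of the $a_i$-block, followed by its normal within $\{a_i=0\}$. Let $\Sigma_i'$ be its push-off.

By Alexander duality and Hilton's theorem, $\pi_{2d-1}$ of the link complement is
$$\pi_{2d-1}(S^d\vee S^d\vee S^d)=\bigoplus_i\pi_{2d-1}(S^d)\oplus\bigoplus_{j<k}\mathbb Z[\mu_j,\mu_k].$$
Every summand is detected in the complement of some pair of components. The sphere $\Sigma_i'$ bounds a translated flat disc that misses $\Sigma_i$. By general position, it is also null-homotopic in the complement of $\Sigma_i$ and a distant ball containing $\Sigma_j$, for either $j\ne i$. Hence $\Sigma_i'=\pm[\mu_j,\mu_k]$ in the link complement.

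Form the framed connected sum $\Sigma$ along two thin bands, attached in the direction of the second frame vector. Removing neighbourhoods of their core arcs does not change $\pi_{2d-1}$, by general position. The push-offs of the bands give a homotopy from the push-off of $\Sigma$ to $\Sigma_1'+\Sigma_2'+\Sigma_3'$. In the complement of $\Sigma$, each $\mu_i$ becomes $\pm\mu$. The longitude is therefore
$$\ell=(\pm1\pm1\pm1)[\mu,\mu]=:\kappa[\mu,\mu].$$

*Step 2: the family.* Remove a small standard ball pair from $(S^{3d},\Sigma)$. This leaves a long knot in $\mathcal K_{3d,2d-1}$, whose frame we may take to be standard near the boundary. In codimension $d+1$, (B2) holds for $i\le2d-3$. So iterated graphing maps $\pi_{2d-2}(\mathcal K_{n,1})$ onto $\pi_0(\mathcal K_{3d,2d-1})$. After an ambient isotopy and a rescaling, the long knot is thus a graph
$$\Delta=\{(\lambda,k_\lambda(t))\}\subset P:=D^{2d-2}\times I\times B .$$
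Here $I\subset(0,1)$ is a closed interval and $B\subset\mathbb R^{d+1}$ is the ball of radius $1/2$. The arc $k_\lambda$ lies in $I\times\operatorname{int}B$. It is straight near its ends, and entirely straight for $\lambda$ near $\partial D^{2d-2}$.

Identify $\mathcal S\times B$ with a tube around the unit circle $\gamma_0$ by
$$(s,v)\mapsto\big((1+v_1)\cos2\pi s,\ (1+v_1)\sin2\pi s,\ v_2,\dots,v_{d+1}\big).$$
Regard $D^{2d-2}$ as a disc in $\Lambda:=S^{2d-2}$. For $\lambda$ in this disc, let $\gamma_\lambda$ be $\gamma_0$ with the arc over $I$ replaced by $k_\lambda$. For the other $\lambda$, let $\gamma_\lambda=\gamma_0$. Then (i) holds. Since $\tau_\lambda(0)$ is constant, (ii) follows from Corollary 1.

The manifold $\mathcal O$ is a copy of $M:=\Lambda\times\mathcal S$, and its normal bundle is isomorphic to $\nu$. The frame of $\Delta$, extended by the standard one, therefore gives a frame $F$ of $\nu$. For small $\delta>0$, define two maps from $M$ into $\mathcal C':=(\Lambda\times\{\|x\|\le2\})\setminus\mathcal O$:
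$$j(\lambda,s):=(\lambda,\gamma_\lambda(s)+\delta F(\lambda,s)e_1),\qquad j_0(\lambda,s):=(\lambda,\tfrac32\gamma_0(s)).$$
Outside the disc $D^{2d-2}\times I\subset M$, the map $j$ slides radially to $j_0$. On that disc, the two maps then differ by the longitude of $\Delta$ in $P\setminus\Delta$. So $j$ is homotopic to $j_0$ modified on the top cell of $M$ by $\ell$. The circle $\frac32\gamma_0$ contracts within the sphere $\|x\|=3/2$, which meets no orbit. Hence $j_0$ is homotopic to $(\lambda,s)\mapsto j(\lambda,0)$.

*Step 3: the obstruction.* Suppose that $y$ is a minimal set whose domain contains $\Lambda\times\{\|x\|\le2\}$. Put $r:=y/\|y\|:\mathcal C'\to S^d$, and let $\psi:\mathcal C'\to BSO(d)$ classify $r^*TS^d$.

The matrix $G:=Dy\,F$ is invertible on $M$, and $y\circ j=\delta Ge_1+o(\delta)$ uniformly. Thus $r\circ j$ is homotopic to $Ge_1/\|Ge_1\|$. The remaining columns of $G$ trivialize the pullback of $TS^d$ by this map. So $\psi\circ j$ is null-homotopic, and by Step 2 so is $\psi\circ j_0$.

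It follows that the collapse $M\to S^{2d-1}$ onto the top cell, followed by $\psi\circ\ell$, is null-homotopic. The top cell of $M=S^{2d-2}\times S^1$ is attached by a Whitehead product, whose suspension is null-homotopic. By the Puppe sequence, $\psi\circ\ell$ itself is null-homotopic. In other words, $r\circ\ell$ lifts.

Since $G$ is invertible, $r\circ\mu$ has degree $\pm1$. Therefore $r\circ\ell=\kappa[\iota,\iota]$ with $\kappa$ odd, which contradicts Lemma 2. □

### A.5. Proof of Lemma 2

*Even $d=2k$.* The Hopf invariant of $[\iota,\iota]$ is $\pm2$. It suffices to show that $4$ divides the Hopf invariant $H(\beta)$ of every $\beta\in\pi_{2d-1}(S^d)$ that lifts.

A lift defines a bundle $E$ of rank $d+1$ over $S^{2d}$, whose sphere bundle is $S^d\cup_\beta e^{2d}\cup e^{3d}$. If $\xi$ generates $H^d$ of this space, then the tangent bundle along the fibres has Euler class $\pm2\xi$, and hence Pontryagin class $p_k=4\xi^2$. This bundle is stably the pullback of $E$, so $p_k(E)=\pm4H(\beta)$.

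On $S^{4k}$, the number $p_k$ is divisible by $(2k-1)!$, and by $2(2k-1)!$ for odd $k$ (Kervaire, 1959). For $k\ge3$ it is thus divisible by $16$, as required. For $k=2$, consider the exact sequence
$$\pi_7(SO(5))\to\pi_7(S^4)\to\pi_6(SO(4))\to\pi_6(SO(5)).$$
Its last three groups are $\mathbb Z\oplus\mathbb Z_{12}$, $\mathbb Z_{12}\oplus\mathbb Z_{12}$ and $0$ (Toda, 1962; Mimura and Toda, 1964). The classes that lift therefore form the subgroup $12\pi_7(S^4)$.

*Odd $d$.* Now $d\ge9$ and $2[\iota,\iota]=0$. Suppose that $[\iota,\iota]$ lifts. Cohomology is taken modulo 2.

Let $Z:=SO(3d)/SO(d)$, which contains $S^d=SO(d+1)/SO(d)$. In positive degrees up to $2d$, its cohomology has a basis $\xi_d,\dots,\xi_{2d}$, where $\xi_d$ is nonzero on $S^d$ and
$$Sq^j\xi_i=\tbinom ij\xi_{i+j},\qquad i+j\le2d\tag{5}$$
(Steenrod and Epstein, 1962, Ch. IV). We first find a space $Y\supset Z$ in which $[\iota,\iota]$ vanishes, such that $H^{2d}(Y)=H^{2d}(Z)$ and the $\xi_i$ extend to classes satisfying (5).

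By assumption, the image of $[\iota,\iota]$ in $Z$ comes from the stable group $\pi_{2d-1}(SO(3d))$. If $d\equiv3\pmod4$, this group is zero, and we take $Y=Z$.

If $d\equiv1\pmod4$, the group is generated by $\sigma\circ\eta\circ\eta$, where $\sigma$ generates $\pi_{2d-3}(SO(3d))$ and $\eta$ is the suspended Hopf map (Kervaire, 1960). Let $\alpha$ be the image of $\sigma$ in $Z$, and take $Y:=Z\cup_{\alpha\eta}e^{2d-1}$. The class $\alpha^*\xi_{2d-3}$ corresponds to the Stiefel–Whitney class $w_{2d-2}$ of a bundle over $S^{2d-2}$. It vanishes because $2d-2>8$ (Milnor, 1958). So the $\xi_i$ extend to $Y':=Z\cup_\alpha e^{2d-2}$, where (5) holds modulo the class of the new cell. The natural map $Y\to Y'$ pulls that class back to zero, since $H^{2d-2}(Y)\to H^{2d-2}(Z)$ is injective. This gives the required classes on $Y$.

As $[\iota,\iota]$ vanishes in $Y$, there is a map $S^d\times S^d\to Y$ that restricts to the inclusion on each factor. Let $h$ be its Hopf construction, from $S^{2d+1}$ to the suspension of $Y$, and let $C$ be the mapping cone of $h$. Since $\xi_{2d}=Sq^1\xi_{2d-1}$, we have $h^*=0$. So each $\xi_i$ determines a unique class $\hat\xi_i\in H^{i+1}(C)$, these classes obey (5), and the attached cell defines a nonzero class in $H^{2d+2}(C)$.

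That class is $\hat\xi_d^{\,2}$. Indeed, regard $\hat\xi_d$ as a class relative to either cone of the suspension. These two relative classes pull back to the generators of the two factors of the attached cell $D^{d+1}\times D^{d+1}$, as in Steenrod and Epstein (1962, Ch. I, §5). Writing
$$\phi(i):=Sq^i\hat\xi_{2d+1-i},\qquad1\le i\le d+1,$$
we conclude that $\phi(d+1)\ne0$.

Let $2^a$ be the largest power of two dividing $d+1$. As $d+1$ is not a power of two, $2^{a+1}\le d+1$. We show by induction on $t=0,\dots,a$ that $\phi$ vanishes on the odd multiples of $2^t$. This contradicts $\phi(d+1)\ne0$.

Let $m$ be a positive multiple of $2^t$ with $m+2^t\le d+1$. Apply the Adem relation
$$Sq^{2^t}Sq^m=\tbinom{m-1}{2^t}Sq^{m+2^t}+\sum_{1\le c\le2^{t-1}}\tbinom{m-c-1}{2^t-2c}Sq^{m+2^t-c}Sq^c$$
to $\hat\xi_{2d+1-m-2^t}$. The terms of the sum are multiples of $\phi(m+2^t-c)$, and these vanish by induction. Hence
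$$\tbinom{2d+1-m-2^t}{m}\,\phi(2^t)=\tbinom{m-1}{2^t}\,\phi(m+2^t).$$
For $m=2^t$, the right coefficient is zero. The left one is odd, because $2d+1\equiv-1\pmod{2^{t+1}}$. So $\phi(2^t)=0$. For $m$ divisible by $2^{t+1}$, the right coefficient is odd, so $\phi(m+2^t)=0$. This completes the induction. □

### A.6. Proof of Corollary 2

Theorems 2 and 3 give the upper bounds, and Theorem 4 gives the lower bound for even $n\ge6$. For odd $n\ge5$, a standard argument shows that already the unit circles centred at the origin have no minimal set.

Put $r:=n-1$. These circles, traversed at constant speed, are parameterized by $(\tau(0),\gamma(0))\in V_2(\mathbb R^n)$, the unit tangent bundle of $S^r$. A trivialization of $\nu_0$ would give a map $V_2(\mathbb R^n)\to SO(r+1)$ of fibrations over $S^r$, with fibre map $\varphi:S^{r-1}\to SO(r)$. Since $S^r$ has Euler number two, naturality of the boundary homomorphism gives $\partial\iota=\pm2[\varphi]$ in $\pi_{r-1}(SO(r))$.

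The first column of $\partial\iota$ has degree $\pm2$, so that of $\varphi$ has degree $\pm1$. Thus $S^{r-1}$ is parallelizable, and $r\in\{4,8\}$ (Milnor, 1958). For these values $\pi_{r-1}(SO(r+1))=\mathbb Z$. The class $2[\varphi]$ vanishes in this group, and hence so does $[\varphi]$. Then $[\varphi]$ is a multiple of $\partial\iota$, so its first column has even degree, a contradiction. □
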